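# Minimax Entropy Estimation for Deep Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** One way to estimate entropy in high dimensions is to push the data toward the uniform distribution with a normalizing flow and then correct for what the flow has missed. We determine how accurate any estimator can be when such a flow exists. Suppose that the data are uniformized by an unknown autoregressive flow on the $d$-dimensional torus. The flow has $L\ge2$ layers, built from $s$-smooth functions of at most $r$ variables each, with $s>1$ and $d\ge 2r$. We prove that the minimax error from $N$ samples is, up to logarithmic factors,

$$N^{-1/2}+N^{-4\beta/(4\beta+r)},\qquad \beta=\frac{s^2}{s+1}.$$

The exponent depends on neither the dimension nor the depth. The rate $N^{-1/2}$ is attainable if $\beta>r/4$ and unattainable if $\beta<r/4$, whereas the cross-entropy of a fitted flow needs $s\ge r/2$. The same upper bound and the same sharp threshold hold for masked autoregressive flows with a Gaussian base.

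## 1. Introduction

Differential entropy measures how spread out a continuous distribution is, and estimating it is a basic step in experimental design, independence testing and the analysis of time series. The task is to estimate

$$H(p)=-\int p(x)\log p(x)\,dx$$

from independent samples $X_1,\dots,X_N$ of an unknown density $p$ in $d$ dimensions.

Two kinds of nonparametric estimators have a well-developed theory. The first uses nearest neighbor distances [13, 3]. The second expands $H$ around a preliminary density estimate and estimates the terms of the expansion [4, 5, 12, 15]. Both suffer from the curse of dimensionality. For $s$-smooth densities bounded away from zero, no estimator has error of smaller order than $N^{-1/2}+N^{-4s/(4s+d)}$ [5]. The problem is harder still when the density may vanish [8].

Ao and Li [1] proposed to address this by *uniformization*. They fit a normalizing flow that makes the sample nearly uniform, apply a truncated nearest neighbor estimator to the transformed points, and add the Jacobian term. The method does well in their experiments. Their bias bound, however, is $o(N^{-1/d})$, and it assumes that the gradient of the transformed density tends to zero uniformly. They leave the convergence rate open. The underlying question is whether a structured uniformizing flow removes the curse of dimensionality from entropy estimation, and what rate is then possible.

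This work answers that question. Our estimator also fits a flow and corrects it, and the correction has two ingredients. First, we learn a linear space that approximates the error of the fitted flow. This space can be learned to an accuracy at which the flow itself cannot, and it gives the quadratic term in the expansion of $H$. Second, we estimate the cubic term, which matters when $r$ is large and the learned space has more dimensions than there are samples. Here we use the invertibility of the layers.

Matching lower bounds hold already for two layers. In effect, stacking layers lowers the smoothness in the classical rate from $s$ to $s^2/(s+1)$, and this loss is incurred only once.

Section 2 describes the flows and the existing results. Section 3 presents the estimator and the theorems. Section 4 gives examples, and Section 5 discusses limitations. Complete proofs are in the appendices.

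## 2. Flow Based Entropy Estimation

Throughout, $s>1$, $1\le r\le d$ and $B>0$ are fixed. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives of order at most $\lceil s\rceil-1$, together with the Hölder constants, of exponent $s-\lceil s\rceil+1$, of the highest ones.

### 2.1. Two Families of Flows

A diffeomorphism $f$ onto the unit cube or the torus uniformizes $p$ exactly when $p=|\det Df|$. We consider maps composed of $L$ autoregressive layers $x\mapsto u$. Each layer has its own ordering of the coordinates, and $S_j,S_j'$ denote sets of coordinates that precede $j$. The orderings, the sets and the functions below are all unknown.

**Flows on the torus.** On $\mathbb T^d=[0,1)^d$ (compare [20]), a layer is

$$u_j=\mu_j(x_{S_j})+\int_0^{x_j}\gamma_j(x_{S_j'},v)\,dv \pmod 1,\qquad |S_j|\le r,\quad |S_j'|\le r-1 .$$

The functions are periodic, $\int_0^1\gamma_j\,dv=1$, and $\|\mu_j\|_{C^s},\|\log\gamma_j\|_{C^s}\le B$. Let $\mathcal T_L$ be the class of densities uniformized by $L$ such layers.

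**Masked autoregressive flows.** On $\mathbb R^d$, a layer of the flow [19] used in [1] is

$$u_j=\big(x_j-\mu_j(x_{S_j})\big)e^{-\alpha_j(x_{S_j})}.$$

We require $|S_j|\le r$ and $\|\mu_j\|_{C^s},\|\alpha_j\|_{C^s}\le B$. Let $\mathcal M_L$ be the class of densities that $L$ such layers map to the standard normal density. Applying the normal distribution function to each coordinate completes the uniformization.

Both families increase with $L$. The densities in them may depend on all $d$ variables.

### 2.2. The Uniformization Identity

Let $\hat f$ be a fitted flow with density $q=|\det D\hat f|$. Then

$$H(p)=-\mathbb E_p\log q(X)-D(p\|q), \tag{1}$$

where $D$ is the Kullback–Leibler divergence. The term $-D(p\|q)$ is the entropy of $\hat f(X)$, which [1] estimates by nearest neighbors. A neural correction is studied in [18]. The *flow-only estimator* drops this term and averages $-\log q$ over held-out data.

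### 2.3. Convergence Analysis

The bias of the flow-only estimator is $\mathbb E\,D(p\|q)$. By the standard lower bound for density estimation (see [23]), its worst case over $\mathcal T_1$ is at least of order $N^{-2s/(2s+r)}$. Wang and Marzouk [26] obtain minimax density estimation rates for triangular maps. Li [16] analyzes the resulting plug-in estimator of mutual information, with training error $N^{-2s/(2s+d)}$ for $s>d/2$.

Improved rates are known for estimating composite functions [11, 21] and factorized densities [14, 24]. Those results concern recovery of the whole function and do not give the optimal rate for a functional.

One layer reduces to classical theory. A density in $\mathcal T_1$ is a Bayesian network, so its entropy is the minimum, over finitely many graphs, of signed sums of marginal entropies in at most $r$ variables. It can therefore be estimated at rate $N^{-1/2}$ when $s>r/4$ [15]. With two layers this reduction fails, because the relevant $r$ variables are themselves unknown functions of $x$.

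## 3. Entropy Estimation at the Minimax Rate

### 3.1. The Corrected Flow Estimator

The upper bound holds for any class $\mathcal P$ of densities on $\mathbb R^d$ or $\mathbb T^d$ with the following structure. On the torus, densities are regarded as periodic functions on $\mathbb R^d$.

**Assumption 1.** There are constants $M,B$ and a finite list of polynomials such that every $p\in\mathcal P$ satisfies:

(a) $\log p(x)=y_{d+M}$, where $y_i=x_i$ for $i\le d$ and $y_{d+a}=g_a(y_{S_a})$ for $1\le a\le M$, with $S_a$ a tuple of earlier indices. Each *gate* $g_a$ is either a polynomial from the list or *free*, meaning that $g_a:\mathbb R^r\to\mathbb R$ and $\|g_a\|_{C^s}\le B$.

(b) For each free gate, the $r\times d$ Jacobian of $x\mapsto y_{S_a}(x)$ has smallest singular value at least $B^{-1}(1+|x|)^{-B}$.

(c) $\mathbb P(|X|>R)\le Be^{-R/B}$ for all $R>0$.

Both $\mathcal T_L$ and $\mathcal M_L$ satisfy this assumption with a larger $B$. For $\mathcal T_L$, the free gates are $\mu_j$, $\log\gamma_j$ and $\int_0^{x_j}(\gamma_j-1)\,dv$, and periodicity lets us omit the reduction modulo 1. For $\mathcal M_L$, they are $\mu_j$, $\alpha_j$ and $e^{-\alpha_j}$.

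After adding dummy arguments, each free gate reads $r$ distinct coordinates of the input to a layer. Each layer has a triangular Jacobian whose diagonal is bounded below and whose entries are $O(1+|x|)$. This gives (b). In $\mathcal M_L$ we have $|X|\le C(1+|Z|)$ with $Z$ standard normal, which gives (c).

With $\delta\approx p/q-1$, the correction in (1) is approximately $\frac12\int\delta^2q-\frac16\int\delta^3q$. This leads to the following procedure, whose steps are specified in Appendix A.

**Algorithm 1 (corrected flow estimator).**

- Fit $q\in\mathcal P$ on one half of the sample (Lemma 1).
- Divide the other half into $O(\log N)$ groups. In each group, learn the linear spaces and estimate $\int\delta^2q$ (Proposition 1). If $\beta<r/4$, also estimate $\int\delta^3q$ (Proposition 2).
- Subtract the median of the resulting corrections from the held-out average of $-\log q$.
- Exchange the two halves and average the results.

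**Theorem 1.** *Under Assumption 1, with $\beta=s^2/(s+1)$, the estimator satisfies*

$$\widehat H=-\frac1N\sum_{i=1}^N\log p(X_i)+R_N,\qquad \sup_{p\in\mathcal P}\big(\mathbb ER_N^2\big)^{1/2}\le C(\log N)^C\Big(N^{-\frac{4\beta}{4\beta+r}}+N^{-\frac12-c}\Big).$$

*The constants $c,C>0$ depend only on $d,r,s$ and the data of Assumption 1.*

*Proof.* We outline the steps here and give the details in Appendix A.

1. Fit $q$ so that the fourth-order remainder in the expansion of $D(p\|q)$ is negligible.
2. Linearize the flow at several resolutions. Up to an error $2^{-js}$, $\log p$ lies in a sum of linear spaces. For each space, its dimension times the number of bits needed to describe it is about $2^{jr(1+1/s)}$.
3. Search over these sums using lower confidence bounds. This estimates $\int\delta^2q$ with error about $2^{-2js}+2^{jr(1+1/s)/2}/N$. Balancing the two terms gives the stated rate.
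4. In the cubic term, project two factors on learned spaces and smooth the third with a $d$-dimensional kernel of width $w$. By Assumption 1(b), the width enters the variance through $w^{-r}$ rather than $w^{-d}$. ∎

When $\beta>r/4$, the estimator is thus asymptotically equivalent to the Monte Carlo average that uses the true density. In particular,

$$\sqrt N\big(\widehat H-H(p)\big)\Rightarrow\mathcal N\big(0,\operatorname{Var}\log p(X)\big).$$

### 3.2. Lower Bounds

Write $\mathcal R_N(\mathcal P)=\inf_{\widehat H}\sup_{p\in\mathcal P}\big(\mathbb E(\widehat H-H(p))^2\big)^{1/2}$.

**Theorem 2.** *Let $L\ge2$. There are $c,C>0$ such that the following hold for large $N$.*

*(a) If $d\ge2r$, then $\mathcal R_N(\mathcal T_L)\ge cN^{-1/2}+c(\log N)^{-C}N^{-4\beta/(4\beta+r)}$.*

*(b) If $d\ge2r+1$, then $\mathcal R_N(\mathcal M_L)\ge cN^{-1/2}+c(\log N)^{-C}N^{-\max\{4\beta/(4\beta+r),\,1/3\}}$.*

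*Proof.* The details are in Appendix B. Ignoring logarithms, the steps are as follows.

1. The second layer carries a random oscillation of wavelength $h$ and amplitude $h^s$. It has $h^{-r}$ coefficients and lowers the entropy by about $h^{2s}$.
2. The first layer scrambles its phase by a random shift of size $h$. A $C^s$ function of that size can have $h^{-r/s}$ independent coefficients.
3. The resulting mixture cannot be reliably distinguished from the base density while $N^2h^{4s}\le h^{-r}h^{-r/s}$. ∎

**Corollary 1.** *Under the conditions of Theorem 2, the minimax error is $N^{-1/2}+N^{-4\beta/(4\beta+r)}$, up to logarithmic factors, over $\mathcal T_L$ for all $s>1$ and $r\ge1$, and over $\mathcal M_L$ when $r\le8\beta$. For both families, the rate $N^{-1/2}$ is attainable if $\beta>r/4$ and unattainable if $\beta<r/4$.*

The method also covers Rényi entropies, an extension suggested in [1].

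**Corollary 2.** *Let $\Psi\in C^4(0,\infty)$ with $\Psi''(1)\ne0$, and let $L\ge2$ and $d\ge2r$. The minimax error for $\int\Psi(p)$ over $\mathcal T_L$ is $N^{-1/2}+N^{-4\beta/(4\beta+r)}$, up to logarithmic factors.*

*Proof.* See Appendix C. ∎

## 4. Examples

The table gives the exponent $a$ in the error $N^{-a}$ over $\mathcal T_L$, for any $L\ge2$ and $d\ge2r$.

| $s$ | $r$ | Flow-only estimator, at best | Minimax |
|---|---|---|---|
| 2 | 5 | 0.444 | 0.5 |
| 2 | 6 | 0.400 | 0.471 |
| 4 | 12 | 0.400 | 0.5 |
| 6 | 100 | 0.107 | 0.171 |

In the first and third rows, the correction restores the parametric rate. In the second row $\beta<r/4<s$, so that rate is attainable with one layer and unattainable with two. In the last row, omitting the cubic term would leave our bound at the exponent $3s/(2s+r)=0.161$. Our proof needs that term whenever $r(s-3)>4s^2$.

## 5. Conclusion

We have determined the minimax rate of entropy estimation for deep flows with low-dimensional smooth components. A fitted flow with a suitable correction attains it, and the flow-only estimator falls short whenever $s<r/2$.

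The result is statistical. Algorithm 1 uses exhaustive search and knowledge of the class, and the constants and logarithmic powers depend on $d$ and $L$. We do not know whether a polynomial-time estimator attains the rate. The exact logarithmic factors also remain open, as does the exact exponent for $\mathcal M_L$ when $r>8\beta$.

## Appendix A. Proof of Theorem 1

The third-order expansion and the truncation of the cubic term across scales follow the approach of [12, 22]. Lemma 1 is a multiscale form of the minimum distance method [27]. Lemma 2 uses block means as in [10, 17] and overlapping large subsets as in [2]. Standard concentration inequalities are taken from [6], and standard facts on wavelets and covering numbers from [7].

### A.1. Definitions and notation

We may assume that $N$ is large. We write $a\lesssim b$ for $a\le C(\log N)^Cb$, and $a\asymp b$ for equality up to constant factors. Set

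$$\epsilon=N^{-s/(2s+r)},\qquad \rho=N^{-4\beta/(4\beta+r)},\qquad T=N\rho .$$

Choose integers $k_0,J$ with $2^{-k_0s}\asymp\epsilon$ and $2^{-2Js}\asymp\rho$. From the definition of $\beta$ and $s/2<\beta<s$,

$$\epsilon^4+N^{-1}\le2\rho,\qquad J-k_0\ge c\log N,\qquad 2^{Jr(1+1/s)}\asymp T^2,\qquad 2^{k_0r}\asymp N\epsilon^2\ge T. \tag{2}$$

Let $\mathcal B=[0,1)^d$ on the torus and $\mathcal B=[-\log^2N,\log^2N]^d$ on $\mathbb R^d$. On a unit neighborhood of $\mathcal B$, all the functions $y_i(x)$ have $C^s$ norm $\lesssim1$. Also $|\log p(x)|\le C(1+|x|)^C$ everywhere. By Assumption 1(c), any fixed polynomial has integral $O(N^{-2})$ over $\mathcal B^c$ under every member of $\mathcal P$.

Once $q$ is fitted, $\|\cdot\|_k$ denotes the norm of $L^k(q)$, and $\|\cdot\|=\|\cdot\|_2$. The measures with densities $p,q$ are $P,Q$.

### A.2. Preliminary lemmas

**Lemma 1.** *From $\lfloor N/2\rfloor$ samples one can choose $q\in\mathcal P$ so that the following holds with probability at least $1-N^{-2}$. Put $\xi=\log(p/q)$. Then $\int\xi^2p\lesssim\epsilon^2$, and there is a density $\tilde p=q(1+\delta)$ with*

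$$\int|p-\tilde p|\lesssim N^{-1},\qquad -\tfrac45\le\delta\le3,\qquad\|\delta\|_{C^s}\lesssim1,\qquad\|\delta\|_k^k\lesssim\epsilon^k+N^{-1}\quad(k=2,3,4),$$

$$\|\delta-\xi1_{\mathcal B}\|^2\lesssim\rho,\qquad\Big|D(p\|q)-\tfrac12\int\delta^2q+\tfrac16\int\delta^3q\Big|\lesssim\rho .$$

*Proof.* On $\mathcal B$, the function $\log p$ depends on the free gates only through their restrictions to a cube of side $\lesssim1$. This dependence is Lipschitz in the supremum norm, with constant $\lesssim1$. There are finitely many wirings. Hence, for $\lambda\le1$, the log-densities restricted to $\mathcal B$ have a $\lambda/8$-net in the supremum norm with log-cardinality $\lesssim\lambda^{-r/s}$.

For each dyadic $\lambda\in[\epsilon/2,1]$, consider the sets $A=\{x\in\mathcal B:h-h'>\lambda/2\}$ with $h,h'$ in this net. Let $\widehat P$ be the empirical measure. By Bernstein's inequality and a union bound, with probability at least $1-N^{-2}$ all these sets satisfy

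$$\big|\widehat P(A)^{1/2}-P(A)^{1/2}\big|\le e_\lambda,$$

for known numbers $e_\lambda$ with $e_\lambda^2\lesssim\lambda^{-r/s}/N$. Choose any $q\in\mathcal P$ satisfying the same inequalities, or a fixed member if there is none. The choice depends on finitely many counts, so it is measurable.

Take $h,h'$ to be the net points for $\log p,\log q$. Then $A\supset\{\xi>\lambda\}\cap\mathcal B$, and $\xi>\lambda/4$ on $A$. Thus $Q(A)\le e^{-\lambda/4}P(A)$, which gives $(1-e^{-\lambda/8})P(A)^{1/2}\le2e_\lambda$. The same argument applies with $p$ and $q$ exchanged, so

$$(P+Q)(|\xi|>\lambda)\lesssim\lambda^{-2-r/s}/N\qquad(\epsilon\le\lambda\le1).$$

Integrating, and using $\epsilon^{-2-r/s}=N$, we obtain

$$\int\min(|\xi|,1)^k(p+q)\lesssim\epsilon^k+N^{-1}\qquad(k=2,3,4). \tag{3}$$

Let $\mathcal G=\mathcal B\cap\{|\xi|\le1\}$. Since $|\xi|\lesssim1$ on $\mathcal B$, we also have

$$\int_{\mathcal G^c}(1+\xi^2)(p+q)\lesssim N^{-1}. \tag{4}$$

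Fix a smooth, compactly supported $\chi:\mathbb R\to[-3/4,2]$ with $\chi(u)=e^u-1$ on $[-1,1]$. Let $\chi_0$ be a smooth cutoff equal to 1 on $\mathcal B$ and supported in its unit neighborhood; on the torus take $\chi_0=1$. Put $\delta_0=\chi_0\,\chi(\xi)$ and $\delta=\delta_0-\int\delta_0q$.

On $\mathcal G$ we have $q(1+\delta_0)=p$, so (4) gives $|\int\delta_0q|\lesssim N^{-1}$. On the same set,

$$\delta_0=\xi+O(\xi^2),\qquad p\xi-p+q=q\big(\tfrac12\delta_0^2-\tfrac16\delta_0^3+O(\xi^4)\big).$$

The last left-hand side integrates over the whole space to $D(p\|q)$. The integral bounds now follow from (2)–(4). The $C^s$ bound holds because $\xi$ has $C^s$ norm $\lesssim1$ on the support of $\chi_0$. ∎

**Lemma 2.** *Let $Y_1,\dots,Y_n$ be i.i.d. in $\mathbb R^K$ with mean $\theta$ and covariance at most $4I$. For $1\le t\le n/66$ there is a statistic $\underline E$ such that, with probability at least $1-e^{-t}$,*

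$$0\le|\theta|^2-\underline E\le C\Big(|\theta|\sqrt{t/n}+\frac{t+\sqrt{Kt}}n\Big).$$

*Proof.* Let $b=\lceil32t\rceil$. Form $2b$ disjoint blocks of size $\lfloor n/(2b)\rfloor$, with means $\theta+W_a$ and $\theta+W_a'$ for $a\le b$. Each mean has covariance at most $vI$, where $v=16b/n$. For $I\subset\{1,\dots,b\}$, put

$$U(I)=|I|^{-2}\sum_{a,a'\in I}\langle\theta+W_a,\theta+W'_{a'}\rangle,\qquad\Gamma=\max_{|I|\ge b/2}\big|U(I)-|\theta|^2\big|.$$

For a bounded set $\mathcal U\subset\mathbb R^K$ and independent random signs $\varepsilon_a$, symmetrization and contraction give

$$\mathbb E\sup_{u\in\mathcal U}\sum_a|\langle W_a,u\rangle|\le b\sqrt v\,\sup_{\mathcal U}|u|+2\,\mathbb E\sup_{u\in\mathcal U}\Big\langle\sum_a\varepsilon_aW_a,u\Big\rangle. \tag{5}$$

Let $u_I=\sum_{a\in I}W_a'$. Applying (5) to $W'$ and the unit ball gives $\mathbb E\max_I|u_I|\le b\sqrt v+2\sqrt{bKv}$.

Next apply (5) conditionally on $W'$, with $\mathcal U=\{u_I\}$. The last supremum in (5) is then at most $\sum_{a'}|\langle\sum_a\varepsilon_aW_a,W'_{a'}\rangle|$, whose mean is at most $b\sqrt v\sqrt{bKv}$. Adding the terms linear in $\theta$, we get

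$$\mathbb E\Gamma\le e_0:=4|\theta|\sqrt v+4v+16v\sqrt{K/b}.$$

The set $\{\Gamma\le2e_0\}$ has probability at least $1/2$. Consider the Hamming distance from the $b$ pairs $(W_a,W_a')$ to this set. By the bounded differences inequality, its mean is at most $\sqrt{b\log 2/2}\le b/8$, and it exceeds $b/4$ with probability at most $e^{-b/32}$.

Outside that event there is a set $I_*$ with $|I_*|\ge3b/4$ such that $|U(I)-|\theta|^2|\le2e_0$ for every $I\subset I_*$ with $|I|\ge b/2$. Define

$$\widehat E=\max_{|I'|\ge3b/4}\ \min_{I\subset I',\ |I|\ge b/2}U(I).$$

Taking $I'=I_*$ bounds $\widehat E$ from below, and taking $I=I'\cap I_*$ bounds it from above. Hence $|\widehat E-|\theta|^2|\le2e_0$.

Write $2e_0=\alpha|\theta|+\alpha'$, where $\alpha,\alpha'$ are known. Let $\underline E$ be the least $u\ge0$ with $u+\alpha\sqrt u+\alpha'\ge\widehat E$. Then $|\theta|^2-4e_0\le\underline E\le|\theta|^2$. ∎

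### A.3. Linearization of the flow

Fix a representation of each member of $\mathcal P$ as in Assumption 1. Let $g$ be its vector of free gates and $F(g)$ the output function on $\mathcal B$. Cut the free gates off smoothly outside a fixed cube of side $\lesssim1$ that contains a neighborhood of all their inputs. This leaves $F(g)$ unchanged.

Expand $g=\sum_{k\ge0}\Delta_kg$ in compactly supported orthonormal wavelets of regularity greater than $s$. Level $k$ uses a fixed set of $\lesssim2^{kr}$ basis functions, and

$$\|\Delta_kg\|_\infty\le C2^{-ks},\qquad\|\nabla\Delta_kg\|_\infty\le C2^{-k(s-1)}.$$

Round the coefficients to a grid of mesh $N^{-C}$, so that the total rounding error on levels up to $J$ is at most $1/N$ in $C^1$. Let $g^l$ be the rounded expansion up to level $l$.

The *code* $\omega_l$ consists of $g^l$ and the wiring, including the choice of polynomial gates. It determines all earlier codes, and the logarithm of its number of possible values is $\lesssim2^{lr}$. We use only codes that arise from members of $\mathcal P$.

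By the chain rule, the derivative of $F$ in a direction $\eta$ is

$$F'(g)[\eta](x)=\sum_{a\text{ free}}b_a^g(x)\,\eta_a\big(y^g_{S_a}(x)\big).$$

Here $b_a^g$ is a polynomial in the gradients of the gates, evaluated along the computation.

Suppose that $\|\tilde g-g\|_\infty\le C2^{-ls}$ and $\|\nabla(\tilde g-g)\|_\infty\le C2^{-l(s-1)}$. Induction over the gates gives $|y^{\tilde g}-y^g|\lesssim2^{-ls}$ on $\mathcal B$. Since $\nabla g$ is Hölder with exponent $\min(s-1,1)$, the evaluated gradients differ by

$$\lesssim 2^{-l(s-1)}+2^{-ls\min(s-1,1)}\lesssim2^{-l(s-1)}.$$

The same bound therefore holds for the differences of the $b_a$ and of the Jacobians $D_xy$. It follows that

$$\|F'(\tilde g)[\eta]-F'(g)[\eta]\|_\infty\lesssim2^{-l(s-1)}\|\eta\|_\infty+2^{-ls}\|\nabla\eta\|_\infty. \tag{6}$$

Fix a resolution $j\in[k_0,J]$ and put

$$m=\lceil j(1+1/s)\rceil,\qquad l_0=m-j,\qquad l_1=\lceil m/2\rceil.$$

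Then $c\log N\le l_0\le l_1\le j$. Since $(s+1)(2s-1)\ge2s^2$, we also have

$$l_1(2s-1)\ge js. \tag{7}$$

For $l_0\le l\le l_1$, let $\mathcal H_l$ be the space of pairs $\zeta=(\zeta_0,\eta)$, where $\zeta_0\in\mathbb R$ and $\eta$ is a vector of wavelet sums on levels at most $m-l$. Give it the norm $|\zeta|^2=\zeta_0^2+\|\eta\|^2_{L^2(\mathbb R^r)}$. Its dimension is $\lesssim2^{(m-l)r}$. Define

$$A_l\zeta=1_{\mathcal B}\big(\zeta_0\,(F(g^l)-\log q)+F'(g^l)[\eta]\big).$$

This operator depends only on $q$ and $\omega_l$.

**Lemma 3.** *For the code of $p$ and each $l\in[l_0,l_1]$, there are $\zeta_i\in\mathcal H_i$ with $|\zeta_i|\lesssim1$ such that*

$$\Big\|\xi1_{\mathcal B}-\sum_{i=l_0}^lA_i\zeta_i\Big\|_\infty\lesssim2^{-l(2s-1)}+2^{-js}.$$

*Proof.* Put $e=g-g^l$. Apply (6) inside the identity $F(g)-F(g^l)=\int_0^1F'(g^l+ue)[e]\,du$. This gives

$$\|F(g)-F(g^l)-F'(g)[e]\|_\infty\lesssim2^{-l(2s-1)}.$$

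Up to a uniform error $O(2^{-js})$, we have $e=\sum_{l<k\le j}\Delta_kg$.

For each such $k$, let $i=\min(l,m-k)$. Then $l_0\le i\le l$ and $k\le m-i$, so $(0,\Delta_kg)\in\mathcal H_i$. Since $i<k$, (6) gives

$$\|F'(g)[\Delta_kg]-F'(g^i)[\Delta_kg]\|_\infty\lesssim2^{-is-k(s-1)}.$$

If $i=l$, the right side is at most $2^{-l(2s-1)}$. If $i=m-k$, it equals $2^{-ms+k}\le2^{-js}$.

Sum over $k$, and include $F(g^l)-\log q$ at level $l$ with coefficient 1. The coefficient norms are $\lesssim1$ because $\|g\|_{L^2}\lesssim1$. ∎

The next lemma is the only place where Assumption 1(b), and hence invertibility, is used.

**Lemma 4.** *Fix $c_1>0$. For every code, every $l\in[l_0,l_1]$ and every axis-parallel cube $U\subset\mathcal B$ of side $w\le N^{-c_1}$,*

$$\int_U(A_l\zeta)^2dx\lesssim w^{d-r}|\zeta|^2.$$

*Proof.* The functions $F(g^l)-\log q$ and $b_a^{g^l}$ are $\lesssim1$ in absolute value. It is therefore enough to bound $\int_U\eta_a(y(x))^2dx$ for $y=y_{S_a}^{g^l}$.

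Let $g$ be a gate vector from which the code arises, and let $\Gamma$ be the Jacobian of $y^g_{S_a}$ at the center of $U$. By Assumption 1(b) and the Cauchy–Binet formula, some $r\times r$ submatrix $\Gamma_0$ has $|\det\Gamma_0|^{-1}\lesssim1$. Its entries are $\lesssim1$, so $\|\Gamma_0^{-1}\|\lesssim1$. Throughout $U$,

$$\|Dy-\Gamma\|\lesssim2^{-l(s-1)}+w^{\min(s-1,1)}\le N^{-c}.$$

Fix the $d-r$ coordinates that do not index columns of $\Gamma_0$. On the resulting convex slice of $U$, the derivative of $\Gamma_0^{-1}y$ is within $1/2$ of the identity. So $y$ is injective on the slice, and the reciprocal of its Jacobian determinant is $\lesssim1$ in absolute value.

By a change of variables, the integral over the slice is $\lesssim\|\eta_a\|_{L^2}^2$. Integrating over the other coordinates contributes $w^{d-r}$. ∎

### A.4. Estimation of the quadratic term

In Sections A.4 and A.5, $q$ is fixed and satisfies Lemma 1. The samples are drawn from $\tilde p$ and have size $n=\lfloor N/(\log N)^{C_0}\rfloor$, with $C_0$ chosen in Section A.6. The procedures use only $q$, the class and the samples.

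**Proposition 1.** *From one sample one can construct numbers $\widehat E_j$ and self-adjoint contractions $\Pi_j$ on $L^2(q)$, for $k_0\le j\le J$, with the following properties.*

*(a) With probability at least $1-1/N$, for all $j$,*

$$\|\Pi_j\delta-\delta\|^2\le\|\delta\|^2-\widehat E_j\lesssim2^{-2js}+N^{-1/2-c}.$$

*(b) $\Pi_j$ has rank $\lesssim2^{jr}$, and the functions in its range vanish outside $\mathcal B$.*

*(c) For cubes $U$ as in Lemma 4 and all $u\in L^2(q)$,*

$$\int_U(\Pi_ju)^2dx\lesssim w^{d-r}\|u\|^2/\rho.$$

*Proof.* Fix $j$. In the Hilbert space $L^2(q)\oplus\bigoplus_l\mathcal H_l$, define

$$V_l(\omega)=\Big\{\Big(\sum_{i\le l}A_i\zeta_i,\ \sqrt\rho\,(\zeta_i)_{i\le l}\Big):\zeta_i\in\mathcal H_i\Big\},\qquad V_{l_0-1}=\{0\}.$$

The second component acts as a ridge penalty. Let $E_l(\omega)$ be the squared norm of the projection of $(\delta,0)$ onto $V_l\ominus V_{l-1}$. This space depends only on $\omega_l$ and has dimension $K_l\lesssim2^{(m-l)r}$.

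Take an orthonormal basis of this space, and let $\Phi$ be the vector of its $L^2(q)$ components. Then $\int\Phi\Phi^{\mathsf T}q\le I$. The vector $\Phi(X)-\int\Phi q$ has covariance at most $4I$, and its mean has squared norm $E_l(\omega)$.

Apply Lemma 2 with $t_l\lesssim2^{lr}$ large enough for a union bound over $\omega_l$, $l$ and $j$. By (2), $t_l\lesssim T$ and $K_lt_l\lesssim T^2$. In particular $t_l\le n/66$. With probability at least $1-1/N$, simultaneously for all codes,

$$0\le E_l-\underline E_l\lesssim\sqrt{E_l2^{lr}/N}+\rho. \tag{8}$$

Let $\widehat E_j=\max_\omega\sum_l\underline E_l(\omega)$, and let $\hat\omega$ be a maximizer. Define $\Pi_ju$ as the first component of the projection of $(u,0)$ onto $V_{l_1}(\hat\omega)$. This is a self-adjoint contraction, and (b) holds. Also $\Pi_ju=\sum_lA_l\zeta_l$ with $\rho\sum_l|\zeta_l|^2\le\|u\|^2$, so (c) follows from Lemma 4.

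The first inequality in (a) follows from

$$\|\Pi_j\delta-\delta\|^2\le\|\delta\|^2-\sum_lE_l(\hat\omega)\le\|\delta\|^2-\widehat E_j.$$

For the second, use the code of $p$. By Lemmas 1 and 3, and since $\rho\le C2^{-2js}$,

$$\operatorname{dist}\big((\delta,0),V_l\big)\lesssim2^{-l(2s-1)}+2^{-js}. \tag{9}$$

By (7), this gives $\|\delta\|^2-\sum_lE_l\lesssim2^{-2js}$. It remains to bound the square roots in (8).

For $l=l_0$, we have $E_l\le\|\delta\|^2\lesssim2^{jr}/N$. The square root is therefore $\lesssim2^{mr/2}/N\lesssim\rho$.

For $l>l_0$, apply (9) at level $l-1$. Since $2^{lr}\lesssim T$,

$$\sqrt{E_l2^{lr}/N}\lesssim2^{-l(2s-1-r/2)}N^{-1/2}+2^{-js}\sqrt\rho .$$

The last term is $\lesssim2^{-2js}$. If $r<4s-2$, the first term is at most $N^{-1/2-c}$, because $l\ge c\log N$. Otherwise it is largest at $l=l_1$, where (7) shows that it is $\lesssim2^{-js}\sqrt\rho$. Summing over the $O(\log N)$ levels proves (a). ∎

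### A.5. Estimation of the cubic term

Assume that $\beta<r/4$. Then $\rho\ge N^{-1/2}$, so $T\rho\ge1$. Fix operators satisfying Proposition 1, and put $v_j=\Pi_j\delta$. We have $\|v_j-\delta\|\lesssim2^{-js}$ and $\|v_j\|\lesssim\epsilon$.

**Proposition 2.** *From four further samples one can construct $\widehat S$ with $\mathbb E\big|\widehat S-\int\delta^3q\big|\lesssim\rho$.*

*Proof.* **Step 1: decomposition by scale.** Let $\kappa$ be a bounded kernel supported in the unit ball of $\mathbb R^d$, with integral 1 and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $\kappa_i=2^{id}\kappa(2^i\cdot)$, periodized on the torus. Then $\|\kappa_i*\delta-\delta\|_\infty\lesssim2^{-is}$.

Let $i_0=J-k_0$. For $i_0\le i\le2i_0$, define

$$\psi_{i_0}=\kappa_{i_0},\qquad\psi_i=\kappa_i-\kappa_{i-1}\quad(i>i_0),\qquad j(i)=2J-k_0-i\in[k_0,J].$$

Since $|\nabla\log q|\lesssim1$ near $\mathcal B$ and $i_0\ge c\log N$,

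$$q(x)\asymp q(y)\quad\text{whenever }y\in\mathcal B\text{ and }\psi_i(y-x)\ne0. \tag{10}$$

The sum $\sum_i\int(\psi_i*\delta)\delta^2q$ differs from $\int\delta^3q$ by $\lesssim2^{-2i_0s}\epsilon^2\asymp\rho$. We claim also that, with $j=j(i)$,

$$\int|\psi_i*\delta|\,|\delta^2-v_jv_J|\,q\lesssim\rho. \tag{11}$$

For $i>i_0$, the Cauchy–Schwarz inequality shows that the left side is $\lesssim2^{-is}\,\epsilon\,2^{-js}\asymp\rho$.

For $i=i_0$ we have $j=J$. With $e=\delta-v_J$, the left side is at most

$$2\|\kappa_{i_0}*\delta\|_4\,\|\delta\|_4\,\|e\|+C\|e\|^2.$$

By (10), $\|\kappa_{i_0}*\delta\|_4^4\le C\|\delta\|_4^4+CQ(\mathcal B^c)\lesssim\rho$. Since $\|e\|^2\lesssim\rho$, (11) follows.

It now suffices to estimate $\int(\psi_i*\delta)\delta^2q$ for each fixed $i$. We write $\psi=\psi_i$ and $j=j(i)$.

**Step 2: removal of large values.** Each sample defines a linear functional

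$$\hat\delta(u)=n^{-1}\sum_au(X_a)-\int uq.$$

Its mean is $\int\delta uq$, and its variance is at most $4\|u\|^2/n$.

Let $\Pi_j(y,x)$ be the kernel of $\Pi_j$ with respect to $Q$, and put $h(y)=\|\Pi_j(y,\cdot)\|^2$. Then $\int hq\lesssim2^{jr}\lesssim T^2$. Using the first sample, set $\hat v(y)=\hat\delta(\Pi_j(y,\cdot))$ and

$$G=\{y\in\mathcal B:\ h(y)\le Tn,\ \hat v(y)^2\le T\}.$$

Markov's inequality gives $\mathbb E\,Q(G^c)\lesssim T/N+1/T\lesssim\rho$.

If $v_j(y)^2>4T$, then $y\in G$ requires $|\hat v(y)-v_j(y)|\ge|v_j(y)|/2$. By Chebyshev's inequality, for every $y$,

$$\mathbb P(y\in G)\,v_j(y)^2\le16T. \tag{12}$$

By (11) and the boundedness of $\delta$, the quantity

$$S_G=\int_G(\psi*\delta)\,v_jv_J\,q$$

differs from $\int(\psi*\delta)\delta^2q$ by $\lesssim\rho$ in expected absolute value.

**Step 3: an unbiased estimate of $S_G$.** Put $k_x(y)=1_G(y)\psi(y-x)/q(x)$ and

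$$\mathcal K(x,x',x'')=\int k_x(y)\,\Pi_j(y,x')\,\Pi_J(y,x'')\,q(y)\,dy.$$

Apply the functionals $\hat\delta$ of the other three samples to the three arguments of $\mathcal K$. Given $G$, the result has mean $S_G$.

Write each functional as its mean plus a centered term. The resulting products are orthogonal, so the conditional variance is at most

$$\sum_{\emptyset\ne I\subset\{1,2,3\}}(4/n)^{|I|}\,\|\mathcal K_I\|^2. \tag{13}$$

Here $\mathcal K_I$ is obtained by integrating the arguments outside $I$ against $\delta q$, and the norm is that of $L^2(Q^{\otimes I})$.

**Step 4: the variance.** We have $\int|k_x(y)|q(x)\,dx\le C$, and (10) gives $|k_x(y)|q(y)\le C|\psi(y-x)|$. Also $|\psi|\le C2^{id}$, and the support of $k_x$ is covered by $O(1)$ cubes in $\mathcal B$ of side $2^{-i}$. For $\Pi\in\{\Pi_j,\Pi_J\}$, Proposition 1(c) therefore gives

$$\int|k_x|\,(\Pi u)^2q\le\Theta\|u\|^2,\qquad\Theta\lesssim2^{ir}/\rho.$$

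By duality and the Cauchy–Schwarz inequality, $\|\Pi(k_xu)\|^2\le\Theta\int|k_x|u^2q$. Integrating over $x$,

$$\int\|\Pi(k_xu)\|^2q(x)\,dx\le C\Theta\|u\|^2. \tag{14}$$

We now bound the terms of (13).

- *$I=\{1,2,3\}$.* Apply (14) with $\Pi=\Pi_J$ to the images under $\Pi_j$ of an orthonormal basis, and sum. This gives $\|\mathcal K\|^2\lesssim\Theta2^{jr}$. By (2), the contribution is
$$\lesssim\frac{2^{(2J-k_0)r}}{\rho N^3}\lesssim\frac{T^3}{\rho N^3}=\rho^2.$$
- *$I=\{1,2\}$ or $\{1,3\}$.* Apply (14) with $u=v_J$ or $u=v_j$. Then $\|\mathcal K_I\|^2\lesssim\Theta\epsilon^2\lesssim\Theta2^{jr}/N$, so the preceding bound applies again.
- *$I=\{2,3\}$.* Since $\psi*\delta$ is bounded, $\|\mathcal K_I\|^2\lesssim2^{jr}\lesssim T^2$. The contribution is $\lesssim\rho^2$.
- *$I=\{2\}$ or $\{3\}$.* Here $\|\mathcal K_I\|\le C$, and the contribution is $\lesssim1/N\le\rho^2$.
- *$I=\{1\}$.* The two bounds on $k_x$ at the start of this step give
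$$\|\mathcal K_I\|^2\le C\int_Gv_j^2v_J^2\,q\le C\|v_j\|^2+C\int_Gv_j^2(v_J-\delta)^2q.$$
By (12), its mean over $G$ is $\lesssim1+T\rho$. The contribution is $\lesssim\rho^2$.

Let $\widehat S$ be the sum of these estimates over the $O(\log N)$ values of $i$. The claim follows. ∎

### A.6. Completion of the proof

If $\beta\ge r/4$, set $\widehat S=0$. In that case $s>r/4$, so $\|\delta\|_3^3\lesssim\epsilon^3+N^{-1}\lesssim N^{-1/2-c}$.

In either case, Lemma 1 and Propositions 1 and 2 show that, from $5n$ samples of $\tilde p$,

$$\Big|\tfrac12\widehat E_J-\tfrac16\widehat S-D(p\|q)\Big|\lesssim\rho+N^{-1/2-c} \tag{15}$$

with probability at least $0.9$. Choose $C_0\ge2$ so large that $5n\int|p-\tilde p|\le0.1$. This choice depends only on the constants of Lemma 1. By coupling, (15) then holds with probability at least $0.8$ for samples from $p$.

Repeat the computation on $\lceil C\log N\rceil$ disjoint groups from the second half of the data. Let $\widehat D$ be the median of the results, clipped to $[0,1]$. This interval contains $D(p\|q)$ for large $N$. By Hoeffding's inequality, $\widehat D$ satisfies the error bound (15) with probability at least $1-N^{-2}$.

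Let $\mathrm{av}$ denote the average over the second half. Then

$$-\mathrm{av}(\log q)-\widehat D=-\mathrm{av}(\log p)+\big(\mathrm{av}(\xi)-D(p\|q)\big)+\big(D(p\|q)-\widehat D\big).$$

Given $q$, the middle term is centered, with variance $\lesssim\epsilon^2/N$. The exceptional events contribute $O(N^{-2})$ to the mean square of the last two terms, because $\int\xi^2p\le C$ for all $p,q\in\mathcal P$.

Exchange the halves, and average with weights proportional to the sizes of the held-out halves. This proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

We use the second-moment method for mixtures [5, 9]. In part (b) we offset a random mean by a change of variance, a device familiar from variance estimation [25].

The term $N^{-1/2}$ follows from the two-point method. For $\mathcal T_L$, compare the densities $1+u\cos2\pi x_1$ at $u=u_0$ and $u=u_0+N^{-1/2}$, for a small fixed $u_0>0$. For $\mathcal M_L$, compare the constant log-scales $0$ and $N^{-1/2}$ in one coordinate.

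### B.1. A randomly shifted oscillation

Put $\Lambda=\log N$. Let $k\le N$ be an integer with

$$k^{4s+r(1+1/s)}\ge N^2\Lambda^{4r}. \tag{16}$$

Set

$$k'=\lfloor k^{1/s}\Lambda^{-4}\rfloor,\qquad K=k^r,\qquad t=(k')^r,\qquad a=k^{-s}\Lambda^{-s-2}.$$

Then (16) gives $N^2a^4=o(Kt)$.

Fix a smooth $\psi\ge0$ supported in $[-1,2]^r$, with $\psi\ge1$ on $[0,1]^r$. Let the $\sigma_\nu$ be independent random signs. Let $\tau_b$, for $b\in(\mathbb Z/k'\mathbb Z)^r$, be independent standard normal variables. For $x,y\in\mathbb T^r$, define

$$g(x)=a\sqrt{2/K}\sum_{\nu\in\{k+1,\dots,2k\}^r}\sigma_\nu\cos(2\pi\nu\cdot x),\qquad\phi(y)=\frac\Lambda k\sum_{b\in\mathbb Z^r}\tau_{b\bmod k'}\,\psi(k'y-b).$$

Let $\theta(x,y)=g(x+\phi(y)e_r)$, where $e_r$ is the last coordinate vector. Then $\int\theta=0$ and $\int\theta^2=a^2$.

Let $\mathcal E$ be the event that $\|g\|_\infty\le a\Lambda$ and $\max_b|\tau_b|\le\Lambda$. Hoeffding's inequality on a grid of polynomial size, together with the normal tail bound, gives $\mathbb P(\mathcal E)\to1$. On $\mathcal E$, using Bernstein's inequality for the trigonometric polynomial $g$,

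$$\|g\|_{C^s}\le Ck^sa\Lambda=o(\Lambda^{-s}),\qquad\|\phi\|_{C^s}\le C\Lambda^2(k')^s/k=o(\Lambda^{-s}). \tag{17}$$

**Lemma 5.** *For independent copies $\theta,\theta'$, not conditioned on $\mathcal E$, we have $\mathbb E\exp\big(N\int\theta\theta'\big)\le C$.*

*Proof.* Orthogonality in $x$ gives

$$\int\theta\theta'=\frac{a^2}K\sum_\nu\sigma_\nu\sigma_\nu'\,\Gamma_\nu,\qquad\Gamma_\nu=\int\cos\big(2\pi\nu_r(\phi(y)-\phi'(y))\big)\,dy.$$

For each $y$, the variable $\phi(y)-\phi'(y)$ is centered normal with variance at least $2\Lambda^2/k^2$. Hence $|\mathbb E\Gamma_\nu|\le e^{-4\pi^2\Lambda^2}\le t^{-1/2}$.

Changing one of the $t$ pairs $(\tau_b,\tau_b')$ changes $\Gamma_\nu$ by at most $2\cdot3^r/t$. The bounded differences inequality therefore gives $\mathbb E\exp(ct\Gamma_\nu^2)\le C$.

Average first over the signs, and then use Jensen's inequality:

$$\mathbb E\,e^{N\int\theta\theta'}\le\mathbb E\exp\Big(\frac{N^2a^4}{2K^2}\sum_\nu\Gamma_\nu^2\Big)\le\frac1K\sum_\nu\mathbb E\exp\Big(\frac{N^2a^4}{2K}\Gamma_\nu^2\Big)\le C.\qquad∎$$

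Suppose that, on $\mathcal E$, we have densities $p_\theta$ and a fixed density $p_0$, all in the class, with

$$H(p_\theta)\le H(p_0)-a^2/3,\qquad\int\frac{p_\theta p_{\theta'}}{p_0}\le1+\int\theta\theta'+\frac CN. \tag{18}$$

Let $P_0=p_0^{\otimes N}$, and let $\bar P$ be the mixture of the laws $p_\theta^{\otimes N}$ conditional on $\mathcal E$. By Lemma 5,

$$\int\Big(\frac{d\bar P}{dP_0}\Big)^2dP_0\le\mathbb P(\mathcal E)^{-2}\,e^C\,\mathbb E\,e^{N\int\theta\theta'}\le C'.$$

The Bretagnolle–Huber inequality [23] gives $\int\min(d\bar P,dP_0)\ge1/(2C')$. Every estimator therefore errs by at least $a^2/6$ with probability at least $1/(4C')$ under some member of the class. Thus $\mathcal R_N\ge ca^2$, and it remains to verify (18).

### B.2. Flows on the torus

Use $2r$ of the coordinates, ordered as $(y,x)$, and leave the rest unchanged. The two layers are

$$x_r\mapsto x_r+\phi(y),\qquad\text{followed by}\qquad x_r\mapsto\int_0^{x_r}\big(1+g(x_1,\dots,x_{r-1},v)\big)\,dv.$$

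They are admissible by (17) and because $g$ has mean zero in its last variable. The density they uniformize is $p_\theta=1+\theta$.

Take $p_0=1$. The second condition in (18) is immediate. The first follows from $(1+u)\log(1+u)\ge u+u^2/3$ for $|u|\le1/2$.

The least $k$ satisfying (16) gives $a^2\ge\Lambda^{-C}N^{-4\beta/(4\beta+r)}$. This proves (a).

### B.3. Masked autoregressive flows

Use coordinates $(y,x,z)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$. The first layer replaces $x$ by $\tilde x=x+\Lambda^{-1}\phi(\Lambda y)e_r$. The second undoes this shift and maps

$$z\mapsto\frac{z-g(\Lambda\tilde x)}{\sqrt{1-g(\Lambda\tilde x)^2}}.$$

Both layers are admissible by (17). Under the resulting density $p_\theta$, the pair $(x,y)$ is standard normal and

$$z\mid x,y\ \sim\ \mathcal N(\vartheta,1-\vartheta^2),\qquad\vartheta=\theta(\Lambda x,\Lambda y).$$

Let $p_0$ be the standard normal density. By Poisson summation, $(\Lambda x,\Lambda y)$ modulo 1 has density $1+O(e^{-2\pi^2\Lambda^2})$. Hence

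$$H(p_\theta)-H(p_0)=\tfrac12\mathbb E_{x,y}\log(1-\vartheta^2)\le-a^2/3.$$

With $u=\vartheta\vartheta'$, Gaussian integration in $z$ gives

$$\int\frac{p_\theta p_{\theta'}}{p_0}=\mathbb E_{x,y}\Big[(1-u^2)^{-1/2}e^{u/(1+u)}\Big]=\mathbb E_{x,y}\big[1+u+O(|u|^3)\big].$$

Take the least $k\ge N^{1/(6s)}$ satisfying (16). Then $|u|^3\le(a\Lambda)^6\le1/N$, so (18) holds. Moreover,

$$a^2\ge\Lambda^{-C}\min\big\{N^{-4\beta/(4\beta+r)},\,N^{-1/3}\big\}.$$

This proves (b). ∎

## Appendix C. Proof of Corollary 2

On $\mathcal T_L$, the densities $p,q,\tilde p$ take values in a fixed compact subinterval of $(0,\infty)$. By Lemma 1 and Taylor's formula, up to an error $\lesssim\rho$,

$$\int\Psi(p)=\int\Psi(q)+\int\Psi'(q)(p-q)+\int W_2\,\delta^2q+\int W_3\,\delta^3q.$$

The weights $W_2=q\Psi''(q)/2$ and $W_3=q^2\Psi'''(q)/6$ are known and bounded. A sample mean estimates the linear term with error $O(N^{-1/2})$.

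With $v_J=\Pi_J\delta$, the quadratic term differs from $\int W_2(2\delta-v_J)v_J\,q$ by at most $C\|\delta-v_J\|^2\lesssim\rho+N^{-1/2-c}$. The latter integral is a bilinear form in $\delta$ with bounded operator norm and squared Hilbert–Schmidt norm $\lesssim T^2$. As in (13), two fresh samples estimate it with variance $\lesssim\rho^2+N^{-1}$.

The cubic term is negligible if $\beta\ge r/4$. Otherwise, the proof of Proposition 2 applies with $W_31_G$ in place of $1_G$. Taking medians and clipping to a fixed bounded interval, as in Section A.6, gives the upper bound.

For the lower bound, the densities of Section B.2 satisfy

$$\int\Psi(1+\theta)-\Psi(1)=\big(\tfrac12\Psi''(1)+o(1)\big)a^2.$$

The mixture argument therefore applies unchanged. So does the two-point argument, since $u\mapsto\int\Psi(1+u\cos2\pi x_1)\,dx$ has nonzero derivative at small $u_0>0$. ∎
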